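# When TS–Neyman Beats Its Oracle: Second-Order Efficiency under Finite Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive stratified sampling is usually judged against an oracle that knows the stratum variances and uses the Neyman allocation. We ask whether TS–Neyman, the posterior-sampling rule of Morikawa, Pervin and Kim (2026), can have smaller mean squared error than this oracle. For any fixed number of strata with finite positive variances, we expand the relative efficiency $\mathrm{RE}(t)$ at budget $t$ to second order. If all fourth moments are finite, $t\{\mathrm{RE}(t)-1\}$ converges to an explicit constant, which can have either sign. It combines skewness and kurtosis with a multinomial-probit term that prices the posterior randomization. If any fourth moment is infinite, $t\{\mathrm{RE}(t)-1\}\to-\infty$. TS–Neyman then beats the oracle at every large budget, even when the oracle receives any fixed number of extra observations. We identify this gain up to a factor $1+o(1)$, without symmetry or tail-regularity assumptions.

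## 1 Introduction

An evaluator who can afford only a limited number of labels, ratings or simulator runs must divide them among strata. When the stratum variances are known, the best division fixed in advance is that of Neyman (1934). Adaptive rules estimate the variances as they go, and the known-variance design serves as their oracle.

TS–Neyman (Morikawa et al., 2026) is one such rule. Before each observation it draws every variance from an inverse-$\chi^2$ working posterior, and it samples the stratum with the highest resulting Huntington–Hill priority. Assuming only finite variances, its authors prove convergence of the allocation, optimality of a variance proxy, and asymptotic normality.

Their experiments measure a different quantity, the ratio of the true mean squared error (MSE) to that of the oracle. A few reported ratios are below one. This may be Monte Carlo error, but it raises a question that the proxy cannot settle, since the proxy never falls below its oracle value. *Can TS–Neyman really beat its oracle, and for which populations?*

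Two effects compete. Redrawing the variances at every round displaces the counts by a systematic amount of order $\sqrt t$, which costs precision. On the other hand, an outlier raises the posterior variance of its stratum, attracts more observations, and so lowers its own weight in the estimator. We compute both effects. The second always wins when a fourth moment is infinite.

**Related work.** For sub-Gaussian strata, Carpentier et al. (2015) bound the true MSE of an optimistic rule by $1+\widetilde O(t^{-1/2})$ times the oracle value. Zhao (2023) and Aznag et al. (2025) obtain relative errors close to $1/t$ for variance proxies. Cai and Rafi (2022) show that high kurtosis can harm allocations based on small pilots. The closest work concerns sequential estimation of a single mean, where Martinsek (1983) found that the regret can be negative. Section 3.3 gives a detailed comparison.

**Contributions.**

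- **Exact constant.** Under finite fourth moments, we find the $1/t$ term in the true relative efficiency of TS–Neyman. Lattice outcomes and a fixed pilot are allowed.
- **Heavy tails.** For every other finite-variance population, we prove that TS–Neyman eventually beats the oracle, and we determine the gain.
- **Method.** We show that the allocation's lag behind its moving target is uncorrelated, to the required order, with the quadratic terms of the error. The argument covers heavy-tailed data, for which the allocation dynamics cannot be linearized.

Section 2 fixes the setting and Section 3 quantifies the two effects. Section 4 states the results, Section 5 evaluates them in examples, and Section 6 discusses their limits. All proofs are in Appendix A.

## 2 Basic Setup

Stratum $h\in\{1,\dots,H\}$ has known size $N_h$ and supplies iid observations $Y_{h1},Y_{h2},\dots$ with mean $\mu_h$ and variance $\sigma_h^2$. Put
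$$N=\sum_hN_h,\qquad W=\sum_hN_h\sigma_h,\qquad p_h=\frac{N_h\sigma_h}{W},\qquad X_{hi}=\frac{Y_{hi}-\mu_h}{\sigma_h}.$$
Write $X_h$ for a generic standardized observation. Its skewness is $\gamma_h=\mathbb EX_h^3$, when this exists, and its kurtosis is $\kappa_h=\mathbb EX_h^4$.

TS–Neyman starts with $m_0$ observations per stratum and has prior parameters $(\nu_0,s_0^2)$. Set $c_h=\nu_0s_0^2/\sigma_h^2$ and
$$S_h[n]=\sum_{i\le n}X_{hi},\qquad Q_h[n]=c_h+\sum_{i\le n}X_{hi}^2-\frac{S_h[n]^2}{n}.$$
Let $n_h=n_h(s)$ be the counts after $s$ observations. The next stratum $A_{s+1}$ maximizes
$$I_h=\frac{p_h^2\,Q_h[n_h]}{n_h(n_h+1)\,\chi_h},\qquad \chi_h\sim\chi^2_{\nu_h},\quad \nu_h=n_h+\nu_0-1,\tag{2.1}$$
with fresh independent draws $\chi_h$ at every round. This is the index of Morikawa et al. divided by $W^2$, so the choice does not depend on unknown parameters.

The estimator of $\mu=N^{-1}\sum_hN_h\mu_h$ is the stratified sample mean $\hat\mu_t=N^{-1}\sum_hN_h\bar Y_h(t)$. Under any fixed allocation its MSE is at least $W^2/(N^2t)$. The best integer allocation attains this value up to a factor $1+O(t^{-2})$. We therefore define
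$$\mathrm{RE}(t)=\frac{\mathbb E(\hat\mu_t-\mu)^2}{W^2/(N^2t)}=\mathbb E\,\mathcal E_t^2,\qquad \mathcal E_t=\sqrt t\sum_hp_h\frac{S_h[n_h(t)]}{n_h(t)}.\tag{2.2}$$
TS–Neyman beats the oracle when $\mathrm{RE}(t)<1$.

## 3 Two Second-Order Effects

### 3.1 The price of posterior sampling

On the scale $\frac12\sqrt t\log I_h$, the posterior noise is close to $\mathcal N_h/\sqrt{2p_h}$, with independent standard normals $\mathcal N_h$. To keep selecting stratum $h$ with probability $p_h$, the rule must hold the noise-free indices at suitable offsets. Define
$$F(y)=\mathbb E\max_h\Big(y_h+\frac{\mathcal N_h}{\sqrt{2p_h}}\Big),\qquad \Pi_h(y)=\frac{\partial F}{\partial y_h}(y).$$
Thus $\Pi_h(y)$ is the probability that $h$ attains the maximum.

**Lemma 3.1.** There is a unique $\theta$ with $\sum_hp_h\theta_h=0$ and $\Pi(\theta)=p$. It is continuous in $p$.

The price of these offsets will be
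$$\Theta(p)=\sum_hp_h\theta_h^2.\tag{3.1}$$
It vanishes for uniform $p$. For two strata it equals $\frac12\Phi^{-1}(p_1)^2$, where $\Phi$ is the standard normal distribution function.

### 3.2 The gain from diluting an outlier

Suppose a stratum with Neyman share $p\in(0,1)$ yields one observation with $X^2=zt$. If that stratum ends with budget share $x$, and the others keep their Neyman ratios, the conditional relative efficiency is approximately
$$f_p(x,z)=\frac{p^2(x+z)}{x^2}+\frac{(1-p)^2}{1-x}.$$
The oracle keeps $x=p$ and obtains $1+z$. TS–Neyman moves toward the share $x_p^*(z)\in(p,1)$ that equalizes the indices, namely the root of
$$\frac{p^2(x+z)}{x^3}=\frac{(1-p)^2}{(1-x)^2}.\tag{3.2}$$
If the outlier arrives at time $ut$, the remaining budget limits the final share to
$$x_p(z,u)=\min\{x_p^*(z),\,1-(1-p)u\}.$$
We set $x_p^*(\infty)=1$. Averaging over the arrival time gives the gain function
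$$\Lambda_p(z)=p\int_0^1\big\{1+z-f_p(x_p(z,u),z)\big\}\,du.\tag{3.3}$$

**Lemma 3.2.** The function $\Lambda_p$ is continuous and positive on $(0,\infty)$, and
$$\Lambda_p(z)\sim\tfrac34(1-p)z^2\quad(z\to0),\qquad \Lambda_p(z)\sim p(1-p)z\quad(z\to\infty).$$

### 3.3 Relation to prior work

**Sequential estimation.** For a single mean with a cost per observation, Chow and Martinsek (1982) proved bounded regret. Martinsek (1983) obtained the limiting regret $2-\frac34(\kappa-1)+2\gamma^2$, and Aras and Woodroofe (1993) developed general expansions for stopped averages. These results assume more than four moments. The explanation of negative regret through outliers is due to Martinsek (1988). Sequential allocation between two normal populations goes back to Robbins et al. (1967). We treat a randomized rule with a shared budget, and we know of no earlier expansion of this kind under only four moments or with infinite kurtosis.

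**Adaptive Neyman allocation.** Dai et al. (2023) and Neopane et al. (2024) study inverse-probability estimators. Their weights are fixed before each observation is seen, so they cannot dilute an outlier afterwards. Sample means can do so, at the price of bias (Shin et al., 2019). Hu et al. (2026) exhibit this bias for TS–Neyman. Our expansion includes it.

**Borrowed tools.** Lemma 3.1 is an instance of the inversion of choice probabilities (Hotz and Miller, 1993). We also use a discrete form of the nonlinear variation-of-constants formula (Alekseev, 1961) and the classical one-big-jump decomposition (see Nagaev, 1979).

## 4 Theoretical Properties

We work under the conditions of Morikawa et al., with their proper variance prior.

**Assumption 4.1.** The number of strata $H\ge2$ is fixed. The streams are independent and iid, with $0<\sigma_h^2<\infty$. The parameters $m_0\ge2$, $\nu_0>0$ and $s_0^2>0$ are fixed.

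The first theorem gives the exact cost of adaptation under finite kurtosis.

**Theorem 4.2 (Finite fourth moments).** Under Assumption 4.1, if every $\kappa_h$ is finite, then $\mathrm{RE}(t)=1+\mathcal C/t+o(1/t)$, where
$$\begin{aligned}\mathcal C={}&\Theta(p)+\sum_h(1-p_h)\Big\{2-\frac34(\kappa_h-1)\Big\}\\&+\frac14\sum_h(7-6p_h)\gamma_h^2+\frac14\Big\{\sum_h(1-2p_h)\gamma_h\Big\}^2-\frac12\Big(\sum_hp_h\gamma_h\Big)^2.\end{aligned}\tag{4.1}$$

The constant $\mathcal C$ is the number of observations lost to the oracle, or saved when it is negative. Neither the prior nor the pilot size appears in it. If only stratum $h$ is skewed, its skewness and kurtosis terms reduce to Martinsek's expression as $p_h\to0$.

The second theorem covers all remaining populations. Let
$$\Psi(t)=\sum_h\mathbb E\min\{X_h^2,\;X_h^4/t\}.$$
Finite variances give $\Psi(t)\to0$, and monotone convergence gives $t\Psi(t)\uparrow\sum_h\kappa_h$.

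**Theorem 4.3 (An infinite fourth moment).** Under Assumption 4.1, if some $\kappa_h$ is infinite, then
$$1-\mathrm{RE}(t)\;\sim\;t\sum_h\mathbb E\,\Lambda_{p_h}(X_h^2/t)\;\asymp\;\Psi(t).$$
In particular, $t\{\mathrm{RE}(t)-1\}\to-\infty$.

Both theorems come from one argument with three steps.

1. Observations of size comparable to $\sqrt t$ or larger are separated out. Only samples with one such observation matter, and they produce $\Lambda_p$.
2. For the remaining data, the log-indices follow a noisy gradient descent on $F$. We show that their distance from equilibrium contributes negligibly to the MSE.
3. A Taylor expansion and martingale moment identities give (4.1), with an error that stays controlled as the truncated kurtosis diverges.

**Corollary 4.4 (Size of the gain).** Let Assumption 4.1 hold.

1. If some $\kappa_h=\infty$, then for each fixed $k$ and all large $t$, TS–Neyman with $t$ observations has smaller MSE than the stratified mean under every fixed allocation of $t+k$ observations.
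2. If $x^\alpha\mathbb P(|X_h|>x)\to b_h<\infty$ for all $h$, where $2<\alpha<4$ and some $b_h>0$, then
$$1-\mathrm{RE}(t)\sim t^{1-\alpha/2}\,\frac\alpha2\sum_hb_h\int_0^\infty\Lambda_{p_h}(z)\,z^{-1-\alpha/2}\,dz.$$
3. For every positive sequence $a_t\to0$, some population has $\mathrm{RE}(t)\le1-a_t$ for all large $t$.

## 5 Numerical Examples

The values below are evaluations of the theorems, not simulations. For two strata with the same standardized law,
$$\mathcal C=\tfrac12\Phi^{-1}(p_1)^2+\tfrac{11}4-\tfrac34\kappa+\tfrac32\gamma^2.$$

| Law | $\gamma$ | $\kappa$ | $\mathcal C$ at $p_1=0.5$ | $\mathcal C$ at $p_1=0.9$ |
|---|---|---|---|---|
| Uniform | 0 | 1.8 | 1.40 | 2.22 |
| Normal | 0 | 3 | 0.50 | 1.32 |
| Logistic | 0 | 4.2 | −0.40 | 0.42 |
| Laplace | 0 | 6 | −1.75 | −0.93 |
| Exponential | 2 | 9 | 2.00 | 2.82 |

In the logistic row, the price of posterior sampling reverses the comparison with the oracle.

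For $H$ Student strata with four degrees of freedom, Theorem 4.3 gives $1-\mathrm{RE}(t)\sim\frac94(H-1)(\log t)/t$. With three degrees of freedom the gain has order $t^{-1/2}$.

**Binary model errors.** Here $\kappa_h-1=\gamma_h^2$, and (4.1) with Jensen's inequality gives $\mathcal C>0$ whenever $\max_hp_h\le4/5$. Ratios below one cannot persist for such populations.

For the five-stratum binary benchmark of Morikawa et al., $\mathcal C\approx66+\Theta(p)$. The approximation $1+66/t$ equals $1.066$ at $t=1000$ and $1.033$ at $t=2000$. Their Monte Carlo estimates, obtained without replacement, are $1.080$ and $1.052$.

## 6 Limitations and broader impact

The results concern a fixed population, fixed $H$ and iid sampling. They do not say how large the budget must be, and they leave the comparison open when $\mathcal C=0$. The gain is pointwise and of second order, so it is compatible with minimax lower bounds. Its benchmark is the stratified sample mean under a fixed allocation.

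In practice, a variance proxy can give the wrong sign when adaptive and fixed designs are compared. Heavy tails, which make variances hard to learn, can improve the true relative error. Because the estimator is biased, this improvement need not carry over to averages of many separate evaluations.

## References

Alekseev, V. M. (1961). An estimate for the perturbations of the solutions of ordinary differential equations. *Vestnik Moskov. Univ. Ser. I Mat. Meh.* 2, 28–36.

Aras, G. and Woodroofe, M. (1993). Asymptotic expansions for the moments of a randomly stopped average. *Ann. Statist.* 21, 503–519.

Aznag, A., Cummings, R. and Elmachtoub, A. N. (2025). An active learning framework for multi-group mean estimation. arXiv:2505.14882.

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *JASA* 57, 33–45.

Cai, Y. and Rafi, A. (2022). On the performance of the Neyman allocation with small pilots. arXiv:2206.04643.

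Carpentier, A., Munos, R. and Antos, A. (2015). Adaptive strategy for stratified Monte Carlo sampling. *JMLR* 16, 2231–2271.

Chow, Y. S. and Martinsek, A. T. (1982). Bounded regret of a sequential procedure for estimation of the mean. *Ann. Statist.* 10, 909–914.

Dai, J., Gradu, P. and Harshaw, C. (2023). CLIP-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. *NeurIPS* 36.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

Hotz, V. J. and Miller, R. A. (1993). Conditional choice probabilities and the estimation of dynamic models. *Rev. Econ. Stud.* 60, 497–529.

Hu, H., Xu, X., Hao, J. and Li, J. (2026). Variance reduction in LLM evaluation via unbiased adaptive allocation. arXiv:2612.43785.

Martinsek, A. T. (1983). Second order approximation to the risk of a sequential procedure. *Ann. Statist.* 11, 827–836.

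Martinsek, A. T. (1988). Negative regret, optional stopping, and the elimination of outliers. *JASA* 83, 160–163.

Morikawa, K., Pervin, M. M. and Kim, J. K. (2026). TS–Neyman: Posterior sampling for adaptive stratified estimation. arXiv:2606.08418.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.* 7, 745–789.

Neopane, O., Ramdas, A. and Singh, A. (2024). Logarithmic Neyman regret for adaptive estimation of the average treatment effect. arXiv:2411.14341.

Neyman, J. (1934). On the two different aspects of the representative method. *J. Roy. Statist. Soc.* 97, 558–625.

Robbins, H., Simons, G. and Starr, N. (1967). A sequential analogue of the Behrens–Fisher problem. *Ann. Math. Statist.* 38, 1384–1391.

Shin, J., Ramdas, A. and Rinaldo, A. (2019). On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746.

Zhao, J. (2023). Adaptive Neyman allocation. arXiv:2309.08808.

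## Appendix A: Proofs

Limits are taken along any sequence of budgets $t\to\infty$, and inequalities are asserted for large $t$. The constants $c,C>0$ may change between lines, and $a\lesssim b$ means $a\le Cb$.

Vectors are divided coordinatewise. We use the inner product $\langle a,b\rangle=\sum_hp_ha_hb_h$ and its norm $|\cdot|$. The map $Pa=a-\langle a,\mathbf 1\rangle\mathbf 1$ projects onto $\mathcal T=\{a:\langle a,\mathbf 1\rangle=0\}$, and $\mathbf e_h$ is a coordinate vector.

Put $V_h[n]=\sum_{i\le n}(X_{hi}^2-1)$. Round brackets denote evaluation at the current count, as in $S_h(s)=S_h[n_h(s)]$. The pilot is read in a fixed order. Let $\mathcal F_s$ be the history after $s$ observations, and let $\pi_s$ be the conditional law of $A_{s+1}$. Given $\mathcal F_s$ and $A_{s+1}=h$, the next standardized observation has the law of $X_h$.

Besides Doob's and Hoeffding's inequalities, we use two standard bounds.

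- *Rosenthal* (Hall and Heyde, 1980, Chapter 2). For martingale differences $D_i$ and $k\ge2$,
$$\mathbb E\max_n\Big|\sum_{i\le n}D_i\Big|^k\lesssim\mathbb E\Big(\sum_i\mathbb E[D_i^2\mid\mathcal F_{i-1}]\Big)^{k/2}+\sum_i\mathbb E|D_i|^k.$$
- *Bennett* (1962), in maximal form. For independent centered $|D_i|\le b$ with total variance at most $\sigma^2$,
$$\mathbb P\Big(\max_n\Big|\sum_{i\le n}D_i\Big|\ge x\Big)\le2\{e\sigma^2/(bx)\}^{x/b}.$$

### A.1 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* As a Gaussian convolution of the maximum, $F$ is convex and smooth, with bounded derivatives of every positive order. Its ordinary Hessian has negative off-diagonal entries and zero row sums, so it is positive definite on $\mathcal T$. Also $F(y)\ge\max_hy_h\ge c|y|$ on $\mathcal T$.

Hence $F$ has a unique minimizer $\theta$ on $\mathcal T$, continuous in $p$. The gradient on $\mathcal T$ is $\Pi/p-\mathbf 1$, so $\theta$ is characterized by $\Pi(\theta)=p$. ∎

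For later use put $b(y)=\Pi(\theta+y)/p-\mathbf 1$ on $\mathcal T$. Convexity and the positive Hessian give
$$\langle y,b(y)\rangle\ge c\min(|y|^2,|y|),\qquad |b(y)|\lesssim\min(|y|,1),\tag{A.1}$$
locally uniformly in $p$.

*Proof of Lemma 3.2.* The left side of (3.2) decreases in $x$ and the right side increases. The root is therefore unique and continuous in $z$. On $[p,x_p^*(z)]$,
$$\partial_xf_p=-\frac{p^2(x+2z)}{x^3}+\frac{(1-p)^2}{(1-x)^2}\le-\frac{p^2z}{x^3}<0.$$
Since $f_p(p,z)=1+z$, the integrand in (3.3) lies in $(0,1+z)$ for $u<1$. This proves positivity and continuity.

As $z\to0$, we have $x_p^*(z)=p+(1-p)z/2+O(z^2)$. The integrand at this point is $\frac34(1-p)z^2/p+O(z^3)$. The budget cap binds only on a set of $u$ of measure $O(z)$, where the integrand is smaller.

As $z\to\infty$, the integrand divided by $z$ converges boundedly to $1-p^2/\{1-(1-p)u\}^2$. This function has integral $1-p$. ∎

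### A.2 Protection against starvation

In this subsection and the next, the laws, $p$ and $c_h$ may depend on $t$. We require that the variances tend to one, that the $X_h^2$ are uniformly integrable, and that $p_h,c_h$ have positive limits.

Take the posterior draws from an independent array $\chi_{h,s,n}\sim\chi^2_{n+\nu_0-1}$. Let $\mathcal G$ be the event that, for all $h$ and all $s,n\le t$,
$$\chi_{h,s,n}\le2(n+t^{1/4}),$$
and that whenever $n\ge t^{1/4}$,
$$|\chi_{h,s,n}/n-1|\le t^{-1/10},\qquad Q_h[n]\ge n/4.$$
Put $J_h=1+t^{-1}\sum_{g\ne h}\sum_{i\le t}X_{gi}^2$. This variable is independent of stream $h$.

**Lemma A.1.** We have $\mathbb P(\mathcal G^c)\le\exp(-t^c)$, even when one observation is fixed at an arbitrary value. On $\mathcal G$,
$$\mathcal E_t^2\lesssim\sum_hJ_h\Big\{\max_{n\le t}\frac{S_h[n]^2}{t}+\mathbb 1\{J_h>t\}\max_{n\le t}\frac{S_h[n]^2}{n^2}\Big\}.\tag{A.2}$$

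*Proof.* Chernoff bounds handle the chi-square conditions. For the last condition, use
$$Q_h[n]\ge\sum_{i\le n/2}\min\{K,(X_{h,2i}-X_{h,2i-1})^2/2\}.$$
For a large fixed $K$, the summands have mean at least $3/4$. Hoeffding's inequality and a union bound apply, also after one pair is omitted.

For (A.2), it suffices to show that $n_h(t)\gtrsim t/\sqrt{J_h}$ when $J_h\le t$. This is clear if $n_h(t)\ge t/H$. Otherwise some $g\ne h$ has $n_g(t)>t/H$, and at its last selection $I_h\le I_g\lesssim J_h/t^2$. If $k\le n_h(t)$ is the count of $h$ at that round, then
$$\frac{Q_h[k]}{k^2(k+t^{1/4})}\lesssim\frac{J_h}{t^2}\le\frac1t.$$
Since $Q_h[k]\ge c_h$, this rules out $k<t^{1/4}$. The left side is therefore at least $1/(8k^2)$. ∎

### A.3 First-order allocation

**Lemma A.2.** Consider a sequence of outcomes in $\mathcal G$.

1. If $\max_{n\le t}|Q_h[n]-n|=o(t)$ for all $h$, then $\max_{s\le t}|n(s)-sp|=o(t)$.
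2. Suppose this hypothesis holds except that, for one stratum $j$ and uniformly in $i\le n\le t$,
$$Q_j[n]=n+z_tt+o((1+z_t)t),$$
where $i/t\to y\in(0,1]$ and $z_t\to z\in(0,\infty]$. If $y>p_j$, then $n(t)/t\to p$. If $y<p_j$, then
$$\frac{n_j(t)}t\to x_j=x_{p_j}(z,y/p_j),\qquad\frac{n_h(t)}t\to p_h\frac{1-x_j}{1-p_j}\quad(h\ne j).$$

*Proof.* We pass to subsequences along which the ratios below converge.

In part 1, $t^2I_h\to p_h^2/x^2$ whenever the count of $h$, divided by $t$, tends to $x$. This includes $x=0$, with limit $\infty$, by the bounds defining $\mathcal G$.

Suppose $n(s)/t\to(x_h)$ and $x_g>0$. At the last selection of $g$ by time $s$, its index was maximal, and each other count was at most its value at time $s$. Thus $p_g/x_g\ge p_h/x_h$ for all $h$. Hence $(x_h)$ is proportional to $p$.

In part 2, this argument applies until observation $i$ of stratum $j$ is read. If $y>p_j$, it is never read. Otherwise it is read at time $ut+o(t)$, where $u=y/p_j$. From then on, the limiting scaled index of $j$ at share $x$ is $p_j^2(x+z)/x^3$, which is nonincreasing in $x$.

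Let $(x_h)$ be the final limiting shares. Comparing the strata other than $j$ gives $x_h=\lambda p_h$, where $\lambda=(1-x_j)/(1-p_j)\ge u$. Thus $x_j\le1-(1-p_j)u$.

If $\lambda>u$, another stratum is selected after the outlier. Its last selection gives $\lambda^{-2}\ge p_j^2(x_j+z)/x_j^3$, so $x_j\ge x^*_{p_j}(z)$. If $x_j>x^*_{p_j}(z)$, then $x_j>y$, and the last selection of $j$ gives the reverse inequality, a contradiction. Together these facts determine $x_j$. ∎

### A.4 Truncated populations

The main step is the following uniform expansion.

**Proposition A.3.** Let the standardized laws, $p$ and $c_h$ depend on $t$. Suppose that $p_h,c_h$ have positive limits, that the $X_h^2$ are uniformly integrable, and that $X_h^2\le\eta t$ with $\eta=\eta_t\to0$. Put $\kappa=\max_h\kappa_h$ and $\psi=\kappa/t$. Then
$$t\{\mathrm{RE}(t)-1\}=\mathcal C+o(\kappa),\qquad\mathbb E\,\mathcal E_t=O(\sqrt\psi),$$
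where $\mathcal C$ is (4.1) for the $t$-th population.

These hypotheses remain in force through Section A.9. They imply $1/t\le\psi\le\eta$ and $\mathbb E|X_h|^3\le\sqrt\kappa$. Set $L=\sqrt t$ and $t_0=\lceil t/2\rceil$. For $t_0\le s\le t$, define
$$\delta(s)=\frac{n(s)}{sp}-\mathbf 1\in\mathcal T,\qquad v(s)=\frac{V(s)}{sp},\qquad d_s=|\delta(s)|+|v(s)|+\frac{|S(s)|}t+\frac1L.$$
The symbol $\mathcal W_s$ denotes $(1+|S(s)|/L)^m$ for an arbitrary fixed $m\ge0$, which may change between lines.

**Lemma A.4 (Localization).** The variables $\mathcal W_s$, $v(s)$ and $\mathcal E_t$ have bounded moments of every order. There is a deterministic $\varepsilon\to0$, with $\varepsilon\ge\max(\eta,t^{-1/3})$, such that the stopping time $\tau=\min\{s\ge t_0:d_s>\varepsilon\}$ satisfies $\mathbb P(\tau\le t)\lesssim\psi^3$.

*Proof.* Rosenthal's inequality bounds all moments of $\max_{n\le t}|S_h[n]|/L$, $\max_{n\le t}|V_h[n]|/t$ and $J_h$. Here $J_h\le t$, so (A.2) controls $\mathcal E_t$ on $\mathcal G$. On $\mathcal G^c$ use $|\mathcal E_t|\le t$.

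Bennett's inequality with bound $\eta^{1/4}t$ gives
$$\mathbb P\Big(\max_{n\le t}|V_h[n]|\ge6\eta^{1/4}t\Big)\le2(\psi/\sqrt\eta)^6\le2\psi^3.$$
Also $\mathbb P(\max_{n\le t}|S_h[n]|>t^{2/3})\lesssim t^{-3}$. Outside these events, $Q_h[n]=n+o(t)$ uniformly for $\sqrt t\le n\le t$. The same holds for smaller $n$ because $Q_h$ is nondecreasing. Lemma A.2(1) now gives $\max_sd_s=o(1)$, uniformly over the remaining outcomes in $\mathcal G$. ∎

By Cauchy–Schwarz, the event $\{\tau\le t\}$ contributes $O(\psi^{3/2})$ to the expectation of any variable with bounded second moment. We use this to insert or remove its indicator.

### A.5 The lag recursion

Define the noise-free log-index and its *lag* from equilibrium by
$$\ell_h(s)=\frac12\log\frac{p_h^2Q_h[n_h]}{n_h(n_h+1)\nu_h},\qquad r_s=t\Big\{P\ell(s)-\frac\theta{\sqrt s}\Big\},\qquad\rho_s=\min(|r_s|/L,1).$$
For $s<\tau$, Taylor expansion gives
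$$\ell_h+\log s=-\delta_h+\frac{v_h}2+\frac{\delta_h^2}2-\frac{\delta_hv_h}2-\frac{v_h^2}4-\frac{S_h^2}{2p_h^2s^2}+\frac{c_h-\nu_0}{2p_hs}+O(d_s^3).\tag{A.3}$$
In particular,
$$\delta(s)=\tfrac12Pv(s)-\theta/\sqrt s-r_s/t+O(d_s^2).\tag{A.4}$$

At step $s+1$, write $A=A_{s+1}$, let $X$ be the new observation, and put $\zeta=1+X^2$. Define
$$T_s(r)=r-\frac ts\,b\Big(\frac{\sqrt s\,r}t\Big),\qquad\xi^*=\frac ts\,\frac{X^2-3}{2p_A}P\mathbf e_A,\qquad\xi=\xi^*+\frac ts\Big(\frac{\pi_s}p-\mathbf 1\Big).$$
Then $\mathbb E[\xi\mid\mathcal F_s]=0$ and $|\xi|+|\xi^*|\lesssim\zeta$.

**Lemma A.5.** For $t_0\le s<\tau$, we have $|\pi_s-p|\lesssim d_s+\rho_s$ and
$$r_{s+1}=T_s(r_s)+\xi+\beta,\qquad|\beta|\lesssim\varepsilon\zeta.\tag{A.5}$$
Moreover, for a deterministic linear map $\mathcal L_s$ with bounded coefficients,
$$\mathbb E[\beta\mid\mathcal F_s]=\mathcal L_s(\delta(s),v(s),1/L)+O(d_s^2+d_s\rho_s+\psi).\tag{A.6}$$

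*Proof.* With $a=\sqrt{2/\nu}$, the variable $-a^{-1}\log(\chi_\nu^2/\nu)$ has density proportional to $\exp\{a^{-2}(1-ax-e^{-ax})\}$. By Taylor's and Stirling's formulas, this density equals $\Phi'(x)(1+ax^3/6)$ up to $O(1/\nu)$ in total variation.

The rule maximizes $\sqrt s\,\ell_h$ plus such a variable multiplied by
$$\sqrt{s/(2\nu_h)}=(2p_h)^{-1/2}\{1+\delta_h+O(1/t)\}^{-1/2}.$$
Expand the joint noise density in $(\delta,s^{-1/2})$. The first-order coefficients are polynomials times a Gaussian density. Integrating over the region where each stratum wins gives, with $y=\sqrt s\,r_s/t$,
$$\pi_s/p-\mathbf 1=b(y)+b_0(y)/\sqrt s+b_1(y)\delta+O(d_s^2),\tag{A.7}$$
where $b_0,b_1$ are bounded and Lipschitz. This proves the bound on $\pi_s-p$.

If $A=h$, only $\ell_h$ changes, and $Q_h$ increases by $\frac{n_h}{n_h+1}(X-S_h/n_h)^2$. Since $Q_h=p_hs\{1+\delta_h+v_h+O(d_s^2)\}$,
$$t\,\Delta\ell_h=\frac t{2p_hs}\Big\{X^2(1-\delta_h-v_h)-\frac{2XS_h}{p_hs}-3(1-\delta_h)\Big\}+O(\zeta d_s^2+X^4/t).$$
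The increment of $-t\theta/\sqrt s$ is deterministic and $O(1/L)$. Combining these facts with (A.7) gives (A.5), because $X^4/t\le\eta\zeta$.

For (A.6), take conditional expectations. The term $XS_h$ has conditional mean zero. In the other first-order terms, replace $\pi_s$ by $p$ and $y$ by $0$, at a cost $O(d_s^2+d_s\rho_s)$. ∎

Let $\phi_s=T_{t-1}\circ\dots\circ T_s$, with $\phi_t$ the identity. Write
$$K_j(R)=\exp\{-c(j-CR)_+/L\},\qquad K_j=K_j(0).$$
The constants inside $K_j$ may also change between lines. Always $\sum_{j\ge0}K_j(R)\lesssim L+R$.

**Lemma A.6 (Contraction).** We have $T_s(0)=0$ and $|T_s(r)|\le|r|-c\min(|r|/L,1)$. For $j=t-s$ and $|y|\le R$,
$$\|\nabla\phi_s(y)\|\lesssim K_j(R),\qquad\|\nabla^2\phi_s(y)\|\lesssim(j/t)K_j(R).$$
For $|y|\lesssim L$ and $k=1,2,3$, we have $\|\nabla^k\phi_s(y)\|\lesssim L^{1-k}K_j$.

*Proof.* Expanding $|T_s(r)|^2$ and using (A.1) gives the first inequality. An orbit starting within radius $R$ therefore enters the ball of radius $L$ within $CR$ steps and stays there.

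The derivative $\nabla T_s=I-s^{-1/2}\nabla b$ is self-adjoint with spectrum in $[0,1]$. On that ball its spectrum lies in $[0,1-c/L]$. This bounds $\nabla\phi_s$.

Also $\|\nabla^kT_s\|\lesssim t^{-k/2}$ for $k=2,3$. Each chain-rule term for $\nabla^2\phi_s$ or $\nabla^3\phi_s$ contains the first-derivative factors of all but at most two steps. These derivatives are thus $O((j/t)K_j(R))$ and $O((jt^{-3/2}+j^2t^{-2})K_j(R))$. For $R\lesssim L$, absorb the powers of $j/L$ into the exponential. ∎

From now on we modify $r$ after time $\tau$ by running (A.5) with $\xi=\beta=0$ for $s\ge\tau$. If $\tau=t_0$, we set $r\equiv0$. The definition of $\xi^*$ is unchanged. By (A.4), (A.5) and Lemma A.6, the modified process always satisfies $|r_s|\lesssim\varepsilon t$.

### A.6 Size of the lag

**Lemma A.7.** Uniformly for $3t/4\le s\le t$, we have $\rho_s\to0$ in probability, and
$$\mathbb E[\mathcal W_s|r_s/t|^2]=o(\psi),\qquad\mathbb E[\mathcal W_sd_s^2;\,s<\tau]\lesssim\psi.\tag{A.8}$$
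Moreover,
$$\sum_{3t/4\le s\le t}\mathbb E\big[\mathcal W_sK_{t-s}(|r_s|);\,|r_s|>L\big]\lesssim\kappa.\tag{A.9}$$

*Proof.* **Removing the weight.** Let $\mathbb P^{h,\pm}$ be the law under which stream $h$ is tilted by $e^{\pm x/L}$. Since $\mathbb Ee^{\pm X_h/L}\le1+1/t$, its density on $\mathcal F_s$ is at least $e^{-1}e^{\pm S_h(s)/L}$. Hence
$$\mathbb E[\mathcal W_sY]\lesssim\sum_{h,\pm}\mathbb E^{h,\pm}Y\tag{A.10}$$
for nonnegative $\mathcal F_s$-measurable $Y$. The one-observation density is $1+O(|x|/L+1/t)$. It is bounded, and it changes $\mathbb EX_h^2$ by $O(\sqrt\psi)$. We work under one of these laws.

**Negative drift.** Fix $a\in(0,1]$ and put $R_s=|r_s|$. Then $|R_{s+1}-R_s|\lesssim\zeta$. For $y=T_s(r_s)\neq 0$ and $\omega=\xi+\beta$,
$$|y+\omega|\le|y|+\langle y,\omega\rangle/|y|+\min(2|\omega|,|\omega|^2/|y|).$$
The conditional mean of $\omega$ is $O(\sqrt\psi+\varepsilon)$. If $R_s\ge aL/2$, the last term has conditional mean $o(1)$ by uniform integrability. Lemma A.6 then gives
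$$\mathbb E[R_{s+1}-R_s\mid\mathcal F_s]\le-c_a<0\qquad\text{when }R_s\ge aL/2.$$

Let $\mathcal M$ be the martingale part of $R$, and suppose $R_s>x\ge aL$ with $s\ge3t/4$. Let $k$ be the last earlier time with $R_k\le x/2$. If there is none, take $k=t_0$, so that $R_k\lesssim\varepsilon t=o(s-k)$. In both cases,
$$\mathcal M_s-\mathcal M_k\ge c_a'(x+s-k).$$
For some integer $m\ge0$, the martingale therefore oscillates by at least $c_a'n/2$ during the last $n=2^mx$ steps, counting only steps after $t_0$.

**Tail bound.** Using the untilted laws, put
$$B_k(n)=n\sum_h\mathbb E\min\{(1+X_h^2)/n,\,1\}^k.$$
The chance that some $\zeta$ in a window of length $n$ exceeds $n$ is $O(B_4(n))$. Deleting those increments changes each conditional mean by $o(1)$, since $n\ge aL$. Rosenthal's inequality with exponent four, applied after recentering, bounds the oscillation probability by $C_a\{B_2(n)^2+B_4(n)\}$.

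Returning to the original law by (A.10), we obtain
$$q(x):=\max_{3t/4\le s\le t}\mathbb E[\mathcal W_s;R_s>x]\le C_a\sum_{m\ge0}\{B_2(2^mx)^2+B_4(2^mx)\}\qquad(x\ge aL).$$
Now $B_4(n)\le B_2(n)\lesssim\min(1,\kappa/n)$, and
$$\sum_mB_2(2^mx)\lesssim\sum_h\mathbb E\min\{1+X_h^2,\,(1+X_h^2)^2/x\}.$$
Uniform integrability gives $q(aL)\to0$ for each $a$. Thus $\rho_s\to0$ in probability.

Next, $\int_0^\infty B_2^2\lesssim\kappa$ and $\int_0^\infty B_4=\sum_h\mathbb E(1+X_h^2)^2\lesssim\kappa$. Taking $a=1/2$ and using that $q$ is nonincreasing,
$$\int_{(L,\infty)}x\,d(-q)(x)=Lq(L)+\int_L^\infty q\lesssim\kappa.$$
Each $K_j$ is nondecreasing, and $\sum_jK_j(x)\lesssim x$ for $x>L$. This proves (A.9), as well as $\mathbb E[\mathcal W_sR_s;R_s>L]\lesssim\kappa$.

**Second moments.** The inequality $R_s^2\le t\rho_s^2+C\varepsilon tR_s\mathbb 1\{R_s>L\}$ gives the first part of (A.8).

Under each tilted law, $V(s)$ is a martingale with variance $O(t\kappa)$ plus a drift $O(t\sqrt\psi)$. Hence $\mathbb E[\mathcal W_s|v(s)|^2]\lesssim\psi$. Finally, for $s<\tau$, (A.4) gives $d_s\lesssim|v(s)|+R_s/t+|S(s)|/t+1/L$. ∎

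### A.7 Mixed moments

Let $M^1,M^2$ be among the martingales $S_h/\sqrt t$. Let $M^3,M^4$ be among these or the martingales $V_h/\sqrt{t\kappa}$.

Given that stratum $h$ is sampled, the increments of $M^i$ and $M^k$ have covariance $c_h^{ik}/t$, where $|c_h^{ik}|\le1$. Put
$$C^{ik}=\sum_hp_hc_h^{ik},\qquad N^{ik}=M^iM^k-\sum_hc_h^{ik}n_h/t.$$
Each $N^{ik}$ is a centered martingale.

**Lemma A.8.** Uniformly in $s\le t$, $\mathbb E[N^{12}(s)M^3(s)]=o(1)$. At time $t$,
$$\mathbb EM^iM^k=C^{ik}+o(1),\qquad\mathbb EM^1M^2M^3=o(1),$$
$$\mathbb EM^1M^2M^3M^4=C^{12}C^{34}+C^{13}C^{24}+C^{14}C^{23}+o(1).$$

*Proof.* Apply Lemmas A.4, A.5 and A.7 with budget $\lceil ut\rceil$, for each fixed $u\in(0,1]$. Bounded convergence gives $t^{-1}\sum_{s<t}\mathbb E|\pi_s-p|\to0$. Hence, uniformly in $s$,
$$\mathbb E[M^i(s)M^k(s)]=(s/t)C^{ik}+o(1).$$

Write
$$\Delta N^{ik}=M^i\Delta M^k+M^k\Delta M^i+e^{ik},\qquad e^{ik}=\Delta M^i\Delta M^k-c_A^{ik}/t.$$
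We have
$$|\Delta N^{12}|\lesssim\sqrt\eta\,\mathcal W_s,\qquad \mathbb E[|e^{34}|\mid\mathcal F_s]\lesssim1/t,\qquad\mathbb E(e^{12})^2\lesssim\psi/t.$$
So, by these bounds and Cauchy–Schwarz, the terms involving $e^{12}$ or $e^{34}$ contribute $o(1)$ to
$$\mathbb EN^{12}N^{34}=\sum_s\mathbb E[\Delta N^{12}\Delta N^{34}].$$

Four terms remain, of which one is
$$t^{-1}\sum_{s<t}\mathbb E\Big[M^1(s)M^3(s)\sum_h\pi_{s,h}c_h^{24}\Big].$$
Since $M^1$ has bounded fourth moment and $M^3$ has bounded second moment, we may replace $\pi_s$ by $p$. This term is then $\frac12C^{13}C^{24}+o(1)$. Adding all four gives $C^{13}C^{24}+C^{14}C^{23}+o(1)$.

The same calculation gives $\mathbb E[N^{12}(s)M^3(s)]=o(1)$, because $M^1$ and $M^2$ are centered.

Finally, $M^iM^k-C^{ik}=N^{ik}+O(|\delta|)$ at time $t$. The resulting errors are controlled by
$$\mathbb E\big[|\delta|(1+|N^{12}|+|N^{34}|+|M^3|)\big]\lesssim\varepsilon+\psi^{-1}\psi^{3/2}=o(1).$$
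Here we split on $\{\tau\le t\}$ and used Lemma A.4. ∎

### A.8 Decorrelation of the lag

Put $\bar S=\sum_hS_h$ and
$$G_h(s)=\{\bar S(s)S_h(s)-n_h(s)\}/t.$$
This is a centered martingale, and a sum of martingales of the form $N^{12}$. Its increment is
$$\Delta G_h=t^{-1}\big[X\{S_h(s)+\bar S(s)\mathbb 1\{A=h\}\}+(X^2-1)\mathbb 1\{A=h\}\big].\tag{A.11}$$
Thus $|\Delta G_h|\lesssim\mathcal W_s(1+|X|)/L$ and $|G_h(s+1)|\lesssim\mathcal W_s$.

**Lemma A.9.** For every $h$, $\mathbb E[G_h(t)\,r_t]=o(\kappa)$.

*Proof.* Write $G=G_h$ and $w=\lceil\sqrt\varepsilon\,t\rceil$. For $t-w\le s<t$, abbreviate
$$j=t-s-1,\qquad\phi=\phi_{s+1},\qquad y=T_s(r_s),\qquad\omega=\xi+\beta,$$
and put $\Xi(y,\omega)=\phi(y+\omega)-\phi(y)-\nabla\phi(y)\omega$. Telescoping $\phi_s(r_s)$ gives
$$r_t=\phi_{t-w}(r_{t-w})+\sum_{s=t-w}^{t-1}\{\nabla\phi(y)\omega+\Xi(y,\omega)\}.$$
The first term is $O(tK_w(C\varepsilon t))=o(1)$. In its expected product with the $s$-th summand, $G(t)$ may be replaced by $G(s+1)$. All estimates below are uniform in $s$.

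**Linear terms.** These contribute $\sum_s\mathbb E[\nabla\phi(y)\mathfrak m_s]$, where
$$\mathfrak m_s=\mathbb E[\Delta G\,\xi\mid\mathcal F_s]+\mathbb E[\Delta G\,\beta\mid\mathcal F_s]+G(s)\mathbb E[\beta\mid\mathcal F_s].$$
By Lemma A.5,
$$|\mathfrak m_s|\lesssim\mathcal W_s(\sqrt\psi+d_s)\mathbb 1\{s<\tau\}.$$
Each of its three terms has expectation $o(\sqrt\psi)$, as follows.

- By (A.11), the first is $t^{-1}\mathbb 1\{s<\tau\}\sum_g\pi_{s,g}\gamma_g\,l_g(S(s))+O(\psi)$, for bounded deterministic linear maps $l_g$. Use $\mathbb ES(s)=0$, $|\gamma_g|\le\sqrt\kappa$, and $\pi_s\mathbb 1\{s<\tau\}-p\to0$ in probability.
- The second is $O(\varepsilon\sqrt\psi\,\mathcal W_s)$.
- By (A.4), (A.6) and Lemma A.7, the third equals $G(s)$ times a deterministic affine function of $v(s)$ with bounded coefficients, up to an error of mean absolute value $o(\sqrt\psi)$. Now $\mathbb EG(s)=0$, and Lemma A.8 gives $\mathbb E[G(s)v(s)]=o(\sqrt\psi)$.

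Since $\sum_s\|\nabla\phi(0)\|\lesssim L$, we obtain $\sum_s\nabla\phi(0)\mathbb E\mathfrak m_s=o(\sqrt\kappa)$.

It remains to compare $\nabla\phi(y)$ with $\nabla\phi(0)$. On $\{|r_s|\le L\}$ they differ by $O(\rho_sK_j)$. This contributes $o(\sqrt\kappa)$ by Cauchy–Schwarz and Lemma A.7. On $\{|r_s|>L\}$ they differ by $O(K_j(|r_s|))$, while $|\mathfrak m_s|\le o(1)\mathcal W_s$. This contributes $o(\kappa)$ by (A.9).

**Nonlinear terms.** Define
$$k_j(\zeta)=\frac{\zeta^2}{L+\zeta}K_j(\zeta),\qquad\alpha_s=\rho_s+|\pi_s-p|+\varepsilon+\mathbb 1\{s\ge\tau\}.$$
Then $\sum_jk_j(\zeta)\lesssim\zeta^2$, $\mathbb E[\mathcal W_s\alpha_s]\to0$, and $|\omega-\xi^*|\lesssim\alpha_s\zeta$. We claim that $|\Xi(0,\xi^*)|\lesssim k_j(\zeta)$ and
$$|\Xi(y,\omega)-\Xi(0,\xi^*)|\lesssim\alpha_sk_j(\zeta)+\min(\zeta,\zeta^2w/t)\,K_j(|r_s|)\mathbb 1\{|r_s|>L\}.\tag{A.12}$$
The first bound follows from Lemma A.6, using second derivatives if $\zeta\le L$ and first derivatives otherwise. For (A.12) there are four cases.

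1. If $|r_s|\le L$ and $\zeta\le L$, write $\Xi(y,\omega)=\int_0^1(1-u)\nabla^2\phi(y+u\omega)[\omega,\omega]\,du$. The second- and third-derivative bounds make the difference $O(\alpha_s\zeta^2K_j/L)$.
2. If $|r_s|\le L<\zeta$, each of $\phi(y+\omega)-\phi(\xi^*)$, $\phi(y)$ and $\nabla\phi(y)\omega-\nabla\phi(0)\xi^*$ is $O(\alpha_s\zeta K_j(\zeta))$.
3. If $L<|r_s|\le\zeta$, both remainders are $O(\zeta K_j(\zeta))$, and $\alpha_s\ge1$.
4. If $|r_s|>\max(L,\zeta)$, the two global derivative bounds control $\Xi(y,\omega)$ by the last term of (A.12). The other remainder is covered because $\alpha_s\ge1$.

Multiply (A.12) by $\mathcal W_s$, take expectations and sum over $s$. The conditional law of $\zeta$ is dominated by the sum of the laws of $1+X_g^2$. The first term therefore contributes $o(\kappa)$. The second contributes $o(\kappa)$ by (A.9), uniform integrability and $w/t\to0$.

We are left with $\sum_s\mathbb E[G(s+1)\Xi(0,\xi^*)]$. Since $|\Delta G|\le o(1)\mathcal W_s$, replacing $G(s+1)$ by $G(s)$ costs $o(\kappa)$. Moreover,
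$$\mathbb E[\Xi(0,\xi^*)\mid\mathcal F_s]=\sum_g\pi_{s,g}\bar\Xi_{s,g},$$
with deterministic vectors satisfying $\sum_{s,g}|\bar\Xi_{s,g}|\lesssim\kappa$. Finally,
$$\mathbb E[G(s)\pi_{s,g}]=\mathbb E[G(s)(\pi_{s,g}-p_g)]=o(1).\qquad∎$$

### A.9 Proof of Proposition A.3

All quantities are now evaluated at time $t$. Put
$$Z=S/L,\qquad\bar Z=\sum_hZ_h,\qquad U=Lv,\qquad D=\tfrac12PU-\theta.$$
Then $\mathcal E_t=\sum_hZ_h/(1+\delta_h)$, while $\mathbb E\bar Z=0$ and $\mathbb E\bar Z^2=1$. By (A.8) and Lemma A.4, $\mathbb E\,\mathcal E_t=O(\sqrt\psi)$.

**Taylor expansion.** Call $Y$ *negligible* if $\mathbb E[\mathcal W_t|Y|;\tau>t]=o(\psi)$ for every choice of the exponent in $\mathcal W_t$. By (A.8), the variables $d_t^3$, $d_t|r_t|/t$ and $|r_t/t|^2$ are negligible. Hence (A.3) and (A.4) give
$$\delta=\frac DL+\frac{P\mathcal B-r_t}t+\text{negligible},$$
where
$$\mathcal B_h=\frac{D_h^2}2-\frac{D_hU_h}2-\frac{U_h^2}4-\frac{Z_h^2}{2p_h^2}+\frac{c_h-\nu_0}{2p_h}.$$
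Using $\bar ZZ_h=G_h+p_h+p_h\delta_h$ and $\sum_hp_h\delta_h=0$, we also have
$$\mathcal E_t^2-\bar Z^2=-2\sum_hG_h\delta_h+2\sum_h(\bar ZZ_h-p_h)\delta_h^2+\Big(\sum_hZ_h\delta_h\Big)^2+\text{negligible}.$$
Substitute the expansion of $\delta$. Lemma A.4 removes the restriction $\tau>t$, and Lemma A.9 removes the term containing $r_t$. Therefore
$$t\{\mathrm{RE}(t)-1\}=-2E_1-2E_2+2E_3+E_4+o(\kappa),\tag{A.13}$$
where
$$\begin{aligned}E_1&=L\sum_h\mathbb E[G_hD_h],&E_2&=\sum_h\mathbb E[\bar Z(Z_h-p_h\bar Z)\mathcal B_h],\\E_3&=\sum_h\mathbb E[(\bar ZZ_h-p_h)D_h^2],&E_4&=\mathbb E\Big(\sum_hZ_hD_h\Big)^2.\end{aligned}$$

**The terms $E_2,E_3,E_4$.** By Lemma A.8, these can be computed up to $o(\kappa)$ as if the pairs $(Z_h,U_h)$ were independent centered Gaussians with
$$\operatorname{Var}Z_h=p_h,\qquad\operatorname{Cov}(Z_h,U_h)=\gamma_h,\qquad\operatorname{Var}U_h=(\kappa_h-1)/p_h.$$
In that model $\operatorname{Cov}(Z_g,D_h)=\frac12(\mathbb 1\{g=h\}-p_g)\gamma_g$. Put $\bar\gamma=\sum_hp_h\gamma_h$ and
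$$a_h=\operatorname{Cov}(\bar Z,D_h)=\frac{\gamma_h-\bar\gamma}2,\qquad b_h=\operatorname{Cov}(Z_h,D_h)=\frac{(1-p_h)\gamma_h}2.$$
The Gaussian fourth-moment formula gives, up to $o(\kappa)$,
$$\begin{aligned}E_2&=\sum_h\big\{-p_ha_h^2-\tfrac32\gamma_hb_h+\tfrac12p_h\gamma_ha_h-(1-p_h)\big\},\\E_3&=2\sum_ha_hb_h,\\E_4&=\Theta(p)+\tfrac14\sum_h(1-p_h)(\kappa_h-1)+\Big(\sum_hb_h\Big)^2+\tfrac14\sum_h(1-2p_h)\gamma_h^2+\tfrac14\bar\gamma^2.\end{aligned}$$

**The term $E_1$.** Because $\mathbb E[S_h(t)\mid\mathcal F_s,A_{s+1}]=S_h(s)$,
$$\sum_{s<t}\mathbb E[S_h(s)\mathbb 1\{A_{s+1}=g\}]=\mathbb E[S_hn_g]=tp_g\mathbb E[S_h\delta_g].$$
Summing the covariances of (A.11) with $\Delta V_g$ gives the exact identity
$$\mathbb E[G_hV_g]=p_g\gamma_g\,\mathbb E\big[(S_h+\mathbb 1\{g=h\}\bar S)\delta_g\big]+\mathbb 1\{g=h\}(\kappa_g-1)\,\mathbb En_g/t.$$
By (A.4) and (A.8), $\mathbb E[S_h\delta_g]=\mathbb E[Z_hD_g]+o(\sqrt\kappa)$. Since $\mathbb EG_h=0$, Lemma A.8 now yields
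$$\begin{aligned}E_1&=\sum_h\frac1{2p_h}\mathbb E\Big[\Big(G_h-p_h\sum_gG_g\Big)V_h\Big]\\&=\tfrac12\sum_h\big\{\gamma_hb_h+(1-2p_h)\gamma_ha_h+(1-p_h)(\kappa_h-1)\big\}+o(\kappa).\end{aligned}$$

Consequently, up to $o(\kappa)$,
$$-2E_1-2E_2+2E_3=\sum_h(1-p_h)\{2-(\kappa_h-1)+\gamma_h^2+\gamma_ha_h\}+2\sum_hp_ha_h^2.$$
Adding $E_4$ and substituting $a_h,b_h$ in (A.13) gives (4.1). ∎

### A.10 Large observations

Return to a fixed population satisfying Assumption 4.1. Write $\Psi=\Psi(t)\gtrsim1/t$ and $z_h=X_h^2/t$. For $0<\eta<1/(2H)$, call $X_{hi}$ *large* if $i\le t$ and $X_{hi}^2>\eta t$, whether or not it is sampled. Then
$$t\,\mathbb E[z_h;z_h>\eta]\le\Psi/\eta,\qquad t\,\mathbb P(z_h>\eta)\le\Psi/\eta^2,\qquad\mathbb E[|X_h|;z_h>\eta]\le\frac{\Psi}{\eta^{3/2}\sqrt t}.\tag{A.14}$$

**Lemma A.10.** For fixed $\eta$,
$$\mathbb E[\mathcal E_t^2;\text{ some observation is large}]=t\sum_h\mathbb E\big[1+p_hz_h-\Lambda_{p_h}(z_h);\,z_h>\eta\big]+o(\Psi).$$

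*Proof.* Since $\mathcal E_t^2\le t\sum_h\sum_{i\le t}X_{hi}^2$, the conditional probability bound in Lemma A.1 gives $\mathbb E[\mathcal E_t^2;\mathcal G^c]=o(1/t)$.

Condition on the positions and values of the large observations. The remaining entries are independent, with second moments at most one and means $o(t^{-1/2})$. Let a superscript $\circ$ indicate that large entries are replaced by zero, and put
$$B_h^\circ=\max_{n\le t}S_h^\circ[n]^2/t+\max_{n\le t}S_h^\circ[n]^2/n^2.$$
By Rosenthal's inequality, $J_h^\circ$ and the first term of $B_h^\circ$ have bounded second moments. For any $K$, Doob's inequality for reversed averages bounds the second term by $2K^2$ plus a variable with mean $O(\mathbb E[X_h^2;|X_h|>K])$.

Thus both factors of $J_h^\circ(1+B_h^\circ)$ are uniformly integrable. They are independent, so the product is uniformly integrable too, uniformly in the conditioning.

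**Two or more large observations.** By (A.2) and Cauchy–Schwarz, the conditional mean of $\mathcal E_t^2\mathbb 1_{\mathcal G}$ is at most
$$C\prod_{(h,i)\text{ large}}2\Big\{1+\frac{X_{hi}^2}t\Big(1+\frac t{i^2}\Big)\Big\}.$$
Take the expectation of each factor on the event that its entry is large, and sum over $(h,i)$. By (A.14) the total is $O(\Psi)$. Configurations with at least two large entries therefore contribute $O(\Psi^2)$.

**One large observation.** Suppose it is $X_{hi}=\pm\sqrt{zt}$. Then $J_h\le t$, so on $\mathcal G$, (A.2) gives
$$\frac{\mathcal E_t^2}{1+z}\lesssim\sum_gJ_g^\circ(1+B_g^\circ),\tag{A.15}$$
uniformly in $i$ and $z$.

Take $i=\lceil yt\rceil$ with $y\in(0,1)\setminus\{p_h\}$, and let $z$ converge in $[\eta,\infty]$. The weak law of large numbers and Doob's inequality verify the hypotheses of Lemma A.2(2) with probability tending to one. Hence $n(t)/t$ converges in probability to the positive vector $x$ given there. By Doob's inequality again,
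$$\mathcal E_t=\sum_g\frac{p_g\,S_g^\circ[\lfloor x_gt\rfloor]}{x_g\sqrt t}\pm\mathbb 1\{y<p_h\}\frac{p_h\sqrt z}{x_h}+o_{\mathbb P}(\sqrt{1+z}).$$
By (A.15) we may take second moments. Since $[\eta,\infty]$ is compact, the conditional mean of $\mathcal E_t^2\mathbb 1_{\mathcal G}$ is $\mathcal R_h(y,z)+o(1+z)$, uniformly in $z>\eta$ and in the sign, where
$$\mathcal R_h(y,z)=\begin{cases}f_{p_h}\big(x_{p_h}(z,y/p_h),z\big),&y<p_h,\\1,&y>p_h.\end{cases}$$

Summing over $i$ amounts to integrating over $y$ and multiplying by $t$. Dominated convergence applies by (A.15), and
$$\int_0^1\mathcal R_h(y,z)\,dy=1+p_hz-\Lambda_{p_h}(z).$$
The probability that no other entry is large is $1-O(\Psi)$. Integrating over the large value and using (A.14) completes the proof. ∎

### A.11 Proofs of Theorems 4.2 and 4.3

By a diagonal argument, choose $\eta=\eta_t\to0$ so slowly that Lemma A.10 still holds and $\Psi/\eta^4\to0$. Then $t\eta^2\to\infty$. The event $\mathcal A$ that no observation is large satisfies
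$$\mathbb P(\mathcal A)=1-t\sum_h\mathbb P(z_h>\eta)+o(\Psi).$$

Given $\mathcal A$, the first $t$ entries of each stream are iid, with mean $\mu_h'$ and standard deviation $\sigma_h'$. By (A.14),
$$\sqrt t\,\mu_h'=O(\Psi\eta^{-3/2}),\qquad\sigma_h'^2=1-t\,\mathbb E[z_h;z_h>\eta]+o(\Psi).$$
Standardize these laws, and put
$$\bar\sigma=\sum_hp_h\sigma_h',\qquad p_h'=p_h\sigma_h'/\bar\sigma,\qquad c_h'=c_h/\sigma_h'^2.$$
This multiplies all indices (2.1) by a common factor, so the allocation is unchanged. With primes marking the standardized population,
$$\mathcal E_t=\bar\sigma\,\mathcal E_t'+\sqrt t\sum_hp_h\mu_h'.$$

The primed population satisfies Proposition A.3, and
$$\kappa_h'=(1+o(1))\,\mathbb E[X_h^4;z_h\le\eta]\lesssim t\Psi.$$
In the second moment of $\mathcal E_t$, the cross term is therefore $O(\Psi^{3/2}\eta^{-3/2})=o(\Psi)$. The squared shift is also $o(\Psi)$. Hence
$$\mathbb E[\mathcal E_t^2\mid\mathcal A]=1-t\sum_hp_h\mathbb E[z_h;z_h>\eta]+\mathcal C'/t+o(\Psi).$$
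Multiplying by $\mathbb P(\mathcal A)$ and adding Lemma A.10 gives
$$\mathrm{RE}(t)-1=\frac{\mathcal C'}t-t\sum_h\mathbb E[\Lambda_{p_h}(z_h);z_h>\eta]+o(\Psi).\tag{A.16}$$

**Finite fourth moments.** Here $\Psi=O(1/t)$ and $\mathcal C'\to\mathcal C$. Since $\Lambda_p(z)\lesssim z^2$, the second term of (A.16) is
$$O\Big(t^{-1}\sum_h\mathbb E[X_h^4;X_h^2>\eta t]\Big)=o(1/t).$$
This proves Theorem 4.2.

**An infinite fourth moment.** Now $\kappa'=\max_h\kappa_h'\to\infty$. For every $K$,
$$|\gamma_h'|\le K+\big(\kappa'\,\mathbb E[X_h'^2;|X_h'|>K]\big)^{1/2}.$$
Uniform integrability gives $\gamma_h'^2=o(\kappa')$. Only the kurtosis term of (4.1) survives at leading order. By Lemma 3.2 and $\eta\to0$,
$$\begin{aligned}\frac{\mathcal C'}t&=-\frac3{4t}\sum_h(1-p_h)\mathbb E[X_h^4;z_h\le\eta]+o(\Psi)\\&=-t\sum_h\mathbb E[\Lambda_{p_h}(z_h);z_h\le\eta]+o(\Psi).\end{aligned}$$
Substitution in (A.16) gives $1-\mathrm{RE}(t)=t\sum_h\mathbb E\Lambda_{p_h}(z_h)+o(\Psi)$. Lemma 3.2 implies $\Lambda_p(z)\asymp\min(z,z^2)$, so the main term has exact order $\Psi$. This proves Theorem 4.3. ∎

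### A.12 Proof of Corollary 4.4

For part 1, a fixed allocation of $t+k$ observations has MSE at least $W^2/\{N^2(t+k)\}$. This is at least $1-k/t$ times the oracle value at budget $t$. Theorem 4.3 gives $\mathrm{RE}(t)<1-k/t$ for large $t$.

For part 2, the measures $t^{\alpha/2}\mathbb P(z_h\in dz)$ converge vaguely on $(0,\infty)$ to $\frac\alpha2b_hz^{-1-\alpha/2}dz$. Their tails are uniformly $O(z^{-\alpha/2})$. Since $1<\alpha/2<2$ and $\Lambda_p(z)\lesssim\min(z,z^2)$, neighborhoods of $0$ and $\infty$ contribute uniformly little. Theorem 4.3 gives the claim.

For part 3, note that $\Psi(t)\ge\mathbb E[X_1^2;X_1^2>t]$. Choose increasing $t_k\ge1$ such that $a_t\le4^{-k}$ for all $t\ge t_k$. Let $X_1$ be symmetric with $\mathbb P(X_1^2=t_{k+1})=2^{-k}/t_{k+1}$ for $k\ge1$, and put the remaining mass at zero. Then $\mathbb EX_1^2=1$, and $\Psi(t)/a_t\ge2^k$ for $t_k\le t<t_{k+1}$. Theorem 4.3 completes the proof. ∎
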